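\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Diag}{\mathrm{Diag}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{Learning Boltzmann Machines with Hidden Units by Peeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm for learning Ising models with hidden variables, or Boltzmann machines, that works at every temperature. From $O(\log n)$ samples of the $n$ visible variables it finds the number of hidden vertices, the entire dependency graph, and all the weights. The weights may have arbitrary signs. The hidden vertices may be the large majority and may form one connected graph with many cycles. Earlier algorithms for recovering such a hidden graph require correlation decay.

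We need the graph to have bounded degree, large constant girth and hidden degrees at least three, and to be \emph{peelable}, a combinatorial condition that generalizes zero forcing. The result holds over every finite alphabet. The algorithm uses only the linear relations that the distribution satisfies on small sets of variables, and we show that peelability is the condition under which these relations determine the model.
\end{abstract}

\section{Introduction}

A Boltzmann machine is a distribution on $\{1,-1\}^V$ of the form
$$\Pr[X=x]\propto\exp\Big(\sum_{uv\in E}A_{uv}x_ux_v+\sum_{v\in V}\theta_vx_v\Big)$$
in which only the variables in a set $O\subseteq V$ are observed. The remaining variables are \emph{hidden}. They give the model its expressive power, and learning them was the goal when the model was introduced \cite{AHS}.

The problem is well understood when nothing is hidden. Bresler \cite{Bre} showed that bounded-degree graphs can be learned in nearly quadratic time without correlation decay, that is, at any temperature. Vuffray, Misra, Lokhov and Chertkov \cite{VMLC} and Klivans and Meka \cite{KM} obtained nearly optimal sample complexity. The algorithm of \cite{KM} uses the fact that the conditional mean of a variable is a sigmoid of its neighbors. One hidden neighbor destroys this. If the hidden vertices form a large connected graph, the visible variables need not satisfy any conditional independence at all.

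Much less is known in that situation. Trees with hidden vertices can be learned \cite{Chang,MR}. For restricted Boltzmann machines, which have no edges between hidden vertices, and for ferromagnetic models with small hidden components, one can learn the Markov random field induced on the visible variables \cite{BKMM,GKK20,BB}. If every variable is observed through a noisy channel, there are algorithms when the noise is known \cite{GKK19} or the graph is a tree \cite{KBSC}. The closest work to ours is that of Anandkumar and Valluvan \cite{AV}, who recover graphs of large girth with hidden vertices under correlation decay. Moitra, Mossel and Sandon \cite{MMS} learn the visible distribution in transportation distance, also at high temperature. Without structural assumptions, basic problems about such models are intractable \cite{BMV,BKMM}.

\subsection{Our Results}

We replace correlation decay by a condition on the graph alone.

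\begin{definition}\label{def:peel}
Color the visible vertices blue and the hidden vertices white. In one round, apply the following rules simultaneously wherever possible.
\begin{itemize}
\item \emph{Forcing:} if a blue vertex has exactly one white neighbor, that neighbor turns blue.
\item \emph{Enclosure:} a connected component of white vertices of size at most $L$ turns blue.
\end{itemize}
The graph is \emph{$L$-peelable} if every vertex is blue after $L$ rounds.
\end{definition}

The first rule by itself is known as zero forcing \cite{AIM,BG}. Restricted Boltzmann machines are $1$-peelable. So are hidden Markov random fields, in which every vertex of a graph is hidden and has a pendant visible copy. A deep Boltzmann machine with $L$ hidden layers, with edges also allowed inside layers, is $L$-peelable if every hidden unit is the only upward neighbor of some unit in the layer below. In this last example a fraction $L/(L+1)$ of the vertices can be hidden.

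Consider $L$-peelable graphs of maximum degree $d$ whose hidden vertices have degree at least three and whose girth exceeds a constant $g(d,L)$. We prove the following (see Section~\ref{sec:learn} for the formal statements).

\begin{itemize}
\item Suppose $\eta\le|A_{uv}|\le\lambda$ on all edges and $|\theta_v|\le\lambda$. Then $\mathrm{poly}(e^\lambda,1/\eta)\cdot\log n/\epsilon^2$ samples of the $n$ visible variables suffice to recover the whole graph exactly, and every weight to within $\epsilon$, in polynomial time. The required girth does not depend on the weights.
\item With $\tilde O(n^2/\epsilon^2)$ samples, the output gives every visible configuration its true probability up to a factor $1\pm\epsilon$. This extends the pointwise guarantee of \cite{KM} to these models.
\item Both results hold over any finite alphabet if the edge matrices are invertible, which is the usual assumption for trees \cite{MR}.
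\end{itemize}

To our knowledge this is the first efficient algorithm that reconstructs a connected hidden graph with many cycles without correlation decay. Already the case $L=1$ learns hidden Markov random fields of large girth and minimum degree two with a different unknown channel at every vertex.

Some assumptions on degree and girth are unavoidable. A hidden vertex of degree at most two can be summed out. A hidden spin of degree three with no field can be replaced by a triangle, since the logarithm of a positive even function of three spins is quadratic. Our result has three limitations beyond these. The girth we use, $d^{O(L^2)}$, is large. The degrees of our polynomials depend on $d$ and $L$, so we do not match the $\tilde O(n^2)$ running time of \cite{KM}. Finally, peelability is stronger than asking that hidden vertices be near visible ones, which is the kind of condition used at high temperature in \cite{AV}. We prove that it is necessary for the statistics we use, not for every algorithm.

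\subsection{Our Approach}

At low temperature, the marginal of a small set $T$ of visible variables depends on the whole model, and so do the correlations from which tree algorithms compute distances. We use a different statistic. Let $S_T$ be the linear span of the conditional distributions of $X_T$, over all settings of the other visible variables. Long-range effects change how these distributions are mixed. We show that they do not change the span.

To see why, consider two moves. We can \emph{delete} an edge between visible vertices, or more generally a small hidden component, by dividing the distribution by a positive function of a few variables. If a visible vertex has a single neighbor and that neighbor is hidden, we can \emph{advance} to the neighbor by inverting the channel between the two. Both moves are invertible linear maps on the table of probabilities, so making them outside $T$ does not affect $S_T$. In a peelable graph they cut a bounded neighborhood of $T$ off from everything else. Hence $S_T$ is \emph{exactly} the span of a small forest, and it can be estimated from marginals of bounded size.

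We next need to read the available moves from the spans. On a forest, the dimension of a span is determined by a minimum vertex cut. Submodularity of cuts then gives a test, involving only dimensions, for the edges and components that can be deleted. To advance from a vertex $i$, we compute the matrices that act on the single variable $X_i$ and preserve a span. For a suitable span, their common eigenvectors are the columns of the unknown channel.

\subsection{Layer-Stripping Interpretation of Our Algorithm}

The algorithm makes all the moves it has found and computes the spans of the smaller model. This model has hidden vertices of the original among its visible ones. We never need samples from it, only its spans. After $L+2$ rounds no edges are left, and the list of moves describes the original model.

Several of these ideas have precedents. The two moves are analogous to removing boundary edges and boundary spikes from a resistor network \cite{CIM}. Zero forcing has been used to identify the couplings of a quantum spin network with a known graph from its dynamics \cite{BM}. The spans $S_T$ are the spaces that define parent Hamiltonians of tensor networks \cite{PVCW}, and local inversion is a standard tool for learning shallow quantum circuits \cite{HLB}. The relation between ranks and cuts in trees comes from phylogenetics \cite{Eri,SFB}; we reprove it because we need a normal form along with it.

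\subsection{Organization}

Section~\ref{sec:forest} analyzes forests and Section~\ref{sec:local} reduces peelable graphs to forests. Sections~\ref{sec:bridge} and~\ref{sec:leaf} give the tests for the two moves. Section~\ref{sec:learn} assembles the algorithm. The appendix shows that the spans cannot determine a model that is not peelable.

\section{Preliminaries}

We work over the alphabet $[k]$, $k\ge2$, throughout.

\begin{itemize}
\item A \emph{model} $\M$ consists of a graph $G$, a set $O$ of visible vertices, a positive vector $\pi_v\in\R^k$ for each vertex, and an invertible $k\times k$ matrix $K_{uv}=K_{vu}^\top$ with positive entries for each edge. Its distribution is proportional to the \emph{weight function}
$$P(x_O)=\sum_{(x_v)_{v\notin O}}\ \prod_v\pi_v(x_v)\prod_{uv}K_{uv}(x_u,x_v).$$

\item As in \cite{KM}, we may assume that the weights are \emph{centered}: each $\log\pi_v$, and each row and column of the entrywise logarithm $\log K_{uv}$, sums to zero. For $\Lambda\ge2$, the weights are \emph{$\Lambda$-bounded} if all entries lie in $[1/\Lambda,\Lambda]$ and each $K_{uv}$ has least singular value at least $1/\Lambda$. The Ising models of the introduction are $\Lambda$-bounded for $\Lambda=\max(2,e^\lambda,1/\eta)$.

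\item For $T\subseteq O$, the \emph{$T$-flattening} of $P$ is the matrix of its values with rows indexed by $x_T$ and columns by $x_{O\setminus T}$. Its column space $S_T=S_T(\M)$ is the \emph{span} of $T$. For $A\subseteq T$, the space $S_A$ is spanned by the vectors obtained from members of $S_T$ by fixing $x_{T\setminus A}$.

\item \emph{Pinning} $J\subseteq O$ to a value $z$ gives a model on $G-J$ with modified vertex weights. We write $S_A^z$ for the span of $A$ in that model, and $r(A\mid J)=\log_k\dim S_A^z$ for $z=(1,\ldots,1)$. Note that $S_A^z=\{w(\cdot,z):w\in S_{A\cup J}\}$. We abbreviate $A\cup\{i\}$ to $A+i$.

\item Subspaces are \emph{independent} if their sum is direct. A space $S$ of functions of $x_T$ is \emph{rigid} at $I\subseteq T$ if, for every $z$, fixing $x_I=z$ is an injective map on $S$. A tensor product of rigid spaces is rigid at the union of their sets.
\end{itemize}

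\begin{fact}\label{fact:rigid}
Let $S\ne0$ be rigid at $I$. If $f_1,\ldots,f_k$ are linearly independent functions of $x_I$, then $f_1S,\ldots,f_kS$ are independent and each has dimension $\dim S$. If $f$ is a function of $x_I$ with $fS\subseteq S$, then $f$ is constant.
\end{fact}
\begin{proof}
Suppose $\sum_bf_bw_b=0$ with $w_b\in S$. For each $z$, the vector $\sum_bf_b(z)w_b\in S$ vanishes on $x_I=z$, so it is zero. Hence all $w_b$ are zero. For the second claim take $0\ne w\in S$. The vector $(f-f(z))w\in S$ vanishes on $x_I=z$ and is therefore zero, while $w$ vanishes on no setting of $x_I$.
\end{proof}

Fix $d\ge3$ and $L\ge1$, and let
$$\ell=dL,\quad D=L(L+1),\quad R=2D+3,\quad s=\ell d^{R+1},\quad s_*=s(d\ell)^{L+2},\quad g=2s_*d^{D+3}.$$
From now on, constants in $O(\cdot)$ depend only on $k,d,L$.

\begin{definition}
A model is \emph{admissible} if its graph is $L$-peelable, has maximum degree at most $d$ and girth greater than $g$, its hidden vertices have degree at least three, and its weights are centered and $\Lambda$-bounded.
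\end{definition}

A \emph{bridge} is either an edge between two visible vertices, or a connected component of hidden vertices together with all edges that meet it. Its visible vertices are its \emph{attachments}. A bridge is \emph{small} if it is a tree with at most $\ell$ attachments. In an admissible model, every bridge with at most $L$ hidden vertices is small, and a small bridge with attachment set $J$ has at most $|J|-2$ hidden vertices. We use two moves.

\begin{itemize}
\item \emph{Deleting} a bridge removes its edges and hidden vertices. The new weight function $P'$ satisfies $P=\phi P'$. Here $\phi(x_J)>0$, the \emph{weight of the bridge}, is the product of the removed factors summed over the removed variables.
\item Let $i$ be a \emph{leaf}, meaning a vertex of degree one, that is visible and has a hidden neighbor $h$. \emph{Advancing} $i$ removes it and makes $h$ visible. The vertex $h$ inherits the coordinate of $i$. Then $P$ is obtained from $P'$ by applying, in that coordinate, the invertible \emph{channel} $M_i(a,b)=\pi_i(a)K_{ih}(a,b)$.
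\end{itemize}

\begin{fact}\label{fact:closed}
Both moves preserve admissibility. A vertex that remains hidden keeps all its edges.
\end{fact}
\begin{proof}
Only peelability needs an argument. The coloring process is monotone in the initial blue set, so we may color $h$, or the hidden vertices of the bridge, blue at the start. The removed edges then join blue vertices, and the removed vertices have no white neighbors. They play no role in the process.
\end{proof}

We will bound condition numbers with the following general fact.

\begin{fact}\label{fact:poly}
Fix a graph with $O(1)$ vertices. Let $f$ be a continuous semialgebraic function of the weights that is positive for every model on this graph. Then $f\ge\Lambda^{-O(1)}$ for $\Lambda$-bounded weights.
\end{fact}
\begin{proof}
The maximum of $1/f$ over the compact set of $\Lambda$-bounded weights is a finite, nondecreasing, semialgebraic function of $\Lambda$. Such a function is bounded by a power of $\Lambda$ \cite[Section 2.6]{BCR}.
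\end{proof}

\section{Flattenings of Forests}\label{sec:forest}

In this section the model is an arbitrary forest, with no condition on the degrees. A \emph{family} is a list $(\Phi_y)_{y\in[k]}$ of matrices of the same shape. Two families are \emph{equivalent} if they differ by invertible row and column operations common to all $y$, and by rows and columns that vanish for all $y$. A family of \emph{size} $m$ has
\begin{itemize}
\item \emph{type $+$} if it is equivalent to $e_y\otimes I_m$, that is, its members have rank $m$, a common row space, and independent column spaces;
\item \emph{type $-$} if its transpose has type $+$;
\item \emph{type $0$} if it is equivalent to $\diag(u_1(y),\ldots,u_m(y))$ for positive vectors $u_1,\ldots,u_m\in\R^k$. It is \emph{full} if these vectors span $\R^k$.
\end{itemize}

\begin{lemma}\label{lem:types}
Let $\Xi_y=\pi(y)\bigotimes_c\Phi^c_y$, where $\pi$ is positive and each input family $\Phi^c$ has a type. Let $m$ be the product of their sizes. Let $\Phi_x=\sum_yK(x,y)\Xi_y$ for a positive invertible $K$.
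\begin{enumerate}
\item[(a)] If some input is $+$ and none is $-$, then $\Xi$ and $\Phi$ have type $+$ and size $m$.
\item[(b)] If some input is $-$ and none is $+$, then $\Xi$ and $\Phi$ have type $-$ and size $m$.
\item[(c)] If all inputs are $0$, then $\Xi$ and $\Phi$ have type $0$ and size $m$. They are full if some input is.
\item[(d)] If both $+$ and $-$ occur, then $\Xi$ is equivalent to $e_ye_y^\top\otimes I_m$, and $\Phi$ is full of type $0$ and size $km$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every $\Xi_y$ has rank $m$. An input of type $+$ makes the column spaces of the $\Xi_y$ independent, and one of type $-$ does the same for the row spaces. If no input is $-$, the row spaces coincide, and if none is $+$, the column spaces coincide. This gives the form of $\Xi$ in (a), (b) and (d). In (c), the vectors of $\Xi$ are the entrywise products of $\pi$ with one vector from each input.

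Passing to $\Phi$ is a change of basis in (a) and (b). In (c) it replaces each vector $u$ by $Ku$. In (d) it gives $\diag(K(x,\cdot))\otimes I_m$, whose vectors are the columns of $K$.
\end{proof}

Fix $A\subseteq O$ and root each tree. We build the $A$-flattening from the leaves up. The inputs of a vertex $v$ are the families sent by its children. If $v$ is visible it has one more input: $e_y$ (type $+$) if $v\in A$, and $e_y^\top$ (type $-$) otherwise. With $\pi=\pi_v$, the matrix $\Xi_y$ is the flattening of the subtree of $v$ restricted to $x_v=y$. The vertex sends $\Phi$ to its parent, where $K$ is the matrix of the edge between them. We call $v$ a \emph{collision} if it is in case (d).

The types depend only on the graph and on $A$. The type that a vertex sends is a monotone function of its input types, in the order $-<0<+$. A family of type $0$ is full if it comes from a subtree with a visible vertex.

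A \emph{labeling for $A$} gives each vertex a label in $\{-,0,+\}$ so that no edge joins $-$ to $+$, vertices of $A$ have labels $\ge0$, and vertices of $O\setminus A$ have labels $\le0$. Let $\cut(A)$ be the least number of zeros in such a labeling. It is the size of a minimum vertex separator between $A$ and $O\setminus A$. Taking the pointwise maximum and minimum of two labelings shows that
\begin{equation}\label{eq:submod}
\cut(A)+\cut(B)\ge\cut(A\cup B)+\cut(A\cap B).
\end{equation}

\begin{lemma}\label{lem:rank}
In a forest, $\cut(A)$ equals the number of collisions, and $\dim S_A=k^{\cut(A)}$.
\end{lemma}
\begin{proof}
The flattening of a tree is $\sum_y\Xi_y$ at its root. By Lemma~\ref{lem:types}, the flattening of the forest has rank $k^c$, where $c$ is the number of collisions. Fixing the variables of a separator leaves a matrix of rank at most one, so $c\le\cut(A)$.

Conversely, label the vertices in cases (a), (b), (d) by $+,-,0$ respectively. Going down from the root, give each vertex in case (c) the label of its parent if that is nonzero, and $+$ otherwise. This is a labeling for $A$ with $c$ zeros.
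\end{proof}

\section{Learning the Local Spans}\label{sec:local}

The next lemma takes the place of correlation decay.

\begin{lemma}\label{lem:local}
Let $\M$ be admissible and $T\subseteq O$ with $|T|\le s_*$. Let $Q$ be the set of visible vertices outside $T$ within distance $R$ of $T$. Then
\begin{equation}\label{eq:local}
P=U(P_F\otimes P'),
\end{equation}
where $P'$ is positive, $U$ is an invertible map that acts only on the coordinates in $Q$ and has condition number $\Lambda^{O(1)}$, and $P_F$ is the weight function of a model $F$ with the following properties.
\begin{enumerate}
\item $F$ is a subforest of $G$ with the same weights and at most $g/2$ vertices. Its coordinates include $T$ and lie in $T\cup Q$.
\item Every hidden vertex of $F$ is hidden in $\M$ and has all its edges in $F$.
\item Every vertex within distance one of $T$ has the same edges and visibility in $F$ as in $\M$. Every bridge of $\M$ with all its attachments in $T$ is a bridge of $F$.
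\end{enumerate}
In particular, $S_T(\M)=S_T(F)$.
\end{lemma}
\begin{proof}
Distances refer to the original graph. Call a vertex \emph{protected} if its distance from $T$ is at most $1$ or greater than $R$. Delete small bridges and advance leaves for as long as possible, allowing only moves that involve no protected vertex, not even as an attachment. Each move removes an edge within distance $R$ of $T$, so there are $O(1)$ moves. They act only on coordinates in $Q$, and undoing them defines $U$.

We claim that if $v$ is blue after $t$ rounds and is at distance more than $(L+1)t$ from all protected vertices, then $v$ is visible or removed at the end. This is clear for $t=0$. Suppose $v$ turns blue in round $t\ge1$ but is hidden at the end. All vertices within distance $L+1$ of $v$ are unprotected, and by induction those that were blue earlier are visible or removed.
\begin{itemize}
\item Suppose $v$ was forced by $u$. The edge $uv$ survives, so $u$ is visible. Any other surviving edge at $u$ would join two visible vertices and could be deleted. So $u$ is a leaf and can be advanced.
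\item Suppose $v$ was enclosed. Its hidden component at the end lies inside the enclosed set, so it forms a small bridge that can be deleted.
\end{itemize}
In both cases a move is still available, a contradiction.

Vertices at distance $D+2$ or $D+3$ from $T$ are at distance more than $D$ from all protected vertices. By the claim none of them is hidden at the end, so no edge between them survives. The final model is therefore the disjoint union of its part $F$ within distance $D+2$ of $T$ and the rest. This gives \eqref{eq:local}. As $F$ has at most $s_*d^{D+3}=g/2$ vertices, it is a forest. Property 2 follows from Fact~\ref{fact:closed}. Property 3 holds by protection, since the first move that alters a bridge involves one of its attachments.
\end{proof}

We represent a subspace by its orthogonal projector and measure errors in operator norm. We use the standard perturbation bound for singular spaces \cite{SS}. If the nonzero singular values of a matrix are at least $\gamma$ and we know it to within $\xi\le\gamma/4$, then discarding the singular values below $\gamma/2$ gives its exact rank, and gives its column space and kernel to within $O(\xi/\gamma)$.

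\begin{corollary}\label{cor:estimate}
Given $N=\Lambda^{O(1)}\log(n/\rho)/\xi^2$ samples from an admissible model with $n$ visible vertices, we can compute all $S_T$ with $|T|\le s_*$ to within $\xi$, with probability $1-\rho$, in time $Nn^{O(1)}$.
\end{corollary}
\begin{proof}
For $B$ disjoint from $T$, let $P_{T,B}$ be the matrix of marginal probabilities of $(x_T,x_B)$. Its columns lie in $S_T$. For $B=Q$, sum \eqref{eq:local} over the coordinates outside $T\cup Q$. This shows that $P_{T,Q}$ is obtained from the $T$-flattening of $P_F$ by tensoring with a positive row vector and applying $U$ on the column side. So its column space is all of $S_T$.

The rank of the flattening of $P_F$ does not depend on the weights, by Lemma~\ref{lem:rank}. By Fact~\ref{fact:poly}, its nonzero singular values are within a factor $\Lambda^{O(1)}$ of each other. The same then holds for $P_{T,Q}$, whose entries sum to one. So its nonzero singular values are at least some $\gamma=\Lambda^{-O(1)}$.

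By Hoeffding's inequality we can estimate every $P_{T,B}$ with $|B|\le s_*d^{R+1}$ to within $c\gamma\xi$, for a small constant $c$. Choose $B$ to maximize the number of estimated singular values above $\gamma/2$. This number is never more than $\dim S_T$, and equals it for $B=Q$. So the chosen $P_{T,B}$ has $\dim S_T$ singular values above $\gamma/4$, and the top singular space of its estimate is within $\xi$ of $S_T$.
\end{proof}

We also need to know that a small bridge shows up in some span.

\begin{lemma}\label{lem:product}
Let $\M$ be admissible, and let $\M'$ be obtained by deleting a small bridge with attachments $J$ and weight $\phi$. For $v\in J$, let $V_v$ be the set of visible vertices within distance $R$ of $v$ in $\M'$. The sets $V_v$ are disjoint, their union has size at most $s$, and $S_{V_v}(\M')$ is rigid at $v$. For any sets $T_v$ with $v\in T_v\subseteq V_v$,
$$S_{\bigcup_vT_v}(\M)=\phi\cdot\bigotimes_{v\in J}S_{T_v}(\M').$$
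\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:local} to $\M'$ and $T=\{v\}$. It gives $S_{V_v}(\M')=U(P_F\otimes S')$ for some space $S'$. Since $P_F$ is positive and $U$ does not act on the coordinate $v$, this space is rigid at $v$.

No two attachments are within distance $g/2+2R$ in $\M'$, since such a path and the bridge would give a cycle of length at most $g$. So the $V_v$ are disjoint, and each has size at most $d^{R+1}$. For the same reason, if $F$ is the forest of Lemma~\ref{lem:local} for $\M'$ and $T=\bigcup_vT_v$, no component of $F$ meets two of the $T_v$. Hence $S_T(\M')=S_T(F)$ is the stated tensor product. Finally $S_T(\M)=\phi\,S_T(\M')$, as $J\subseteq T$.
\end{proof}

\section{Recovering Bridges from Spans}\label{sec:bridge}

Let $i,j$ be distinct elements of $J\subseteq O$, and put $J_0=J\setminus\{i,j\}$. Let $A,B$ be disjoint subsets of $O\setminus J$. We say that $(i,j,J,A,B)$ \emph{passes the bridge test} if
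\begin{align}
r(A+i\mid J_0)&=r(A+i\mid J_0+j)+1, & r(A\mid J_0)&=r(A\mid J_0+j),\label{eq:t1}\\
r(B+j\mid J_0)&=r(B+j\mid J_0+i)+1, & r(B\mid J_0)&=r(B\mid J_0+i),\label{eq:t2}\\
r(A\cup B\mid J)&=r(A\mid J)+r(B\mid J).\label{eq:t3}
\end{align}
Informally, $A$ can read the value of $j$, but only with the help of $i$; the same holds for $B$ with $i$ and $j$ exchanged; and $A$ and $B$ share nothing once $J$ is pinned. The last condition keeps us from mistaking two neighbors of a hidden vertex for an edge.

\begin{lemma}\label{lem:bsound}
If $(i,j,J,A,B)$ passes the bridge test in a forest $F$, then $i$ and $j$ are attachments of a bridge all of whose attachments lie in $J$.
\end{lemma}
\begin{proof}
Root $F-J_0$ at $j$. For a set $C\not\ni j$, Lemma~\ref{lem:rank} shows that $r(C\mid J_0)-r(C\mid J_0+j)$ is $1$ if some child of $j$ sends $+$, and $0$ otherwise. By \eqref{eq:t1}, the vertex $i$ lies below some child of $j$, and that child sends $+$ for the set $A+i$ but not for the set $A$.

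If $i$ is adjacent to $j$ we are done. Otherwise let $H$ be the component of $F-J$ that contains the interior of the path from $i$ to $j$. If all of $H$ is hidden, it gives the required bridge. So suppose $H$ has a visible vertex. We will contradict \eqref{eq:t3}.

Form a tree $H^+$ by attaching to $H$ two visible leaves $p,q$ in place of $i,j$. Write $c$ and $c^+$ for the cut functions of $H$ and $H^+$, and put $A'=A\cap H$, $B'=B\cap H$. Every labeling of $H$ extends to $H^+$ with nonzero labels on $p$ and $q$. Thus for every set $C$ of visible vertices of $H$,
\begin{equation}\label{eq:free}
c(C)=\min\{c^+(C),\ c^+(C+p),\ c^+(C+q),\ c^+(C+p+q)\}.
\end{equation}
Root $H^+$ at $q$. By monotonicity of types, the child of $q$ sends $+$ for $A'+p$ but not for $A'$. Counting collisions gives
$$c^+(A'+p+q)=c^+(A'+p)-1,\qquad c^+(A')\le c^+(A'+q).$$
Also $c^+(A'+p)\le c^+(A')+1$, by relabeling $p$ with $0$. So the last term attains the minimum in \eqref{eq:free}, that is, $c(A')=c^+(A'+p+q)$. In the same way \eqref{eq:t2} gives $c(B')=c^+(B'+p+q)$. Now \eqref{eq:submod} and \eqref{eq:free} give
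$$c(A')+c(B')\ge c^+\big((A'\cup B')+p+q\big)+c^+(\{p,q\})\ge c(A'\cup B')+1,$$
where $c^+(\{p,q\})\ge1$ because $H$ has a visible vertex. The function $r(\cdot\mid J)$ is the sum of the cut functions of the components of $F-J$, and each of these is subadditive. So \eqref{eq:t3} fails.
\end{proof}

Let $\phi$ be the weight of a tree bridge with attachments $J$. For a value $z$ of $x_{J_0}$, write $\phi_z(a,b)$ for its value at $x_i=a$, $x_j=b$, $x_{J_0}=z$. The matrix $\phi_z$ is a product of the edge matrices on the path from $i$ to $j$ and positive diagonal matrices. It is therefore positive and invertible.

\begin{lemma}\label{lem:bweight}
In Lemma~\ref{lem:bsound}, suppose $J$ is exactly the set of attachments. Let $S(b)$ be the span of $A+i$ when $J_0$ is pinned to $z$ and $j$ to $b$. The functions $f(x_i)$ with $fS(1)\subseteq S(b)$ are exactly the multiples of $\phi_z(\cdot,b)/\phi_z(\cdot,1)$.
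\end{lemma}
\begin{proof}
Pin $J_0$ to $z$ and sum out the hidden vertices of the bridge. This gives a forest with an edge $ij$ whose matrix is $\phi_z$. Root it at $j$. By Lemma~\ref{lem:rank}, condition \eqref{eq:t1} holds for every $z$. As in the previous proof, for the set $A+i$ the vertex $i$ sends $+$, and no other child of $j$ does.

So $i$ is in case (a) of Lemma~\ref{lem:types}, and its matrices $\Xi_y$ have a common kernel. They are the row blocks $x_i=y$ of the flattening of its subtree. Hence the column space of that flattening is rigid at $i$. The other children of $j$ send families of type $-$ or $0$, whose column spaces do not depend on $b$. Therefore $S(b)=\phi_z(\cdot,b)S$ for a single space $S$ that is rigid at $i$. Apply Fact~\ref{fact:rigid}.
\end{proof}

\begin{lemma}\label{lem:bcomplete}
Let $J$ be the set of attachments of a small bridge in an admissible model. For all distinct $i,j\in J$ there are $A,B$ with $|A\cup B\cup J|\le s$ such that $(i,j,J,A,B)$ passes the bridge test.
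\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:product} with $T_i=V_i$, $T_j=V_j$, and $T_v=\{v\}$ for $v\in J_0$. Let $A=V_i\setminus\{i\}$ and $B=V_j\setminus\{j\}$. Once $J_0$ is pinned, the span of $V_i\cup V_j$ is $\phi_z\cdot(S\otimes S')$, with $S$ rigid at $i$ and $S'$ rigid at $j$.

If $j$ is pinned to $b$, the span of $V_i$ is $\phi_z(\cdot,b)S$. If it is not pinned, the span is the sum of these $k$ spaces, which is direct by Fact~\ref{fact:rigid}. In both cases the span of $A$ is generated by the vectors obtained from $S$ by fixing $x_i$. This proves \eqref{eq:t1}, and \eqref{eq:t2} is symmetric. Pinning both $i$ and $j$ leaves a tensor product, which gives \eqref{eq:t3}.
\end{proof}

\section{Recovering Hidden Vertices from Spans}\label{sec:leaf}

For $i\in T\subseteq O$, let $\Stab(i,T)$ be the space of $k\times k$ matrices that map $S_T$ into itself when applied in coordinate $i$. It is the solution space of a linear system. Let $\Diag$ be the space of diagonal matrices. We say that $(i,T)$ \emph{passes the leaf test} if $\Stab(i,T)$ has dimension $k$ and is not $\Diag$.

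\begin{lemma}\label{lem:lsound}
Let $F$ be a forest whose hidden vertices have degree at least three, and let $i\in T$ have no visible neighbor. Whether $\dim\Stab(i,T)$ is less than, equal to, or greater than $k$ does not depend on the weights. If it equals $k$, then either $i$ has degree at least two and $\Stab(i,T)=\Diag$, or $i$ is a leaf and $\Stab(i,T)=M_i\,\Diag\,M_i^{-1}$.
\end{lemma}
\begin{proof}
If $i$ is isolated, $\Stab(i,T)$ consists of the matrices with eigenvector $\pi_i$, and has dimension $k^2-k+1>k$. Otherwise, put $v=i$ and $M=I$ if $i$ has degree at least two. If $i$ is a leaf, let $v$ be its neighbor and $M=M_i$.

Root the tree at $v$. Then $v$ has at least two children other than $i$, and the subtree of each contains a visible vertex. Let $\Xi$ be the product of $\pi_v$ and the families they send for the set $T$. Other components of $F$ contribute a tensor factor that does not affect $\Stab(i,T)$, so we ignore them. After applying $M^{-1}$ in coordinate $i$, the space $S_T$ becomes the column space $S$ of $\sum_ye_y\otimes\Xi_y$. Replacing $\Xi$ by an equivalent family does not change which matrices in the first factor preserve $S$. We go through the cases of Lemma~\ref{lem:types}.

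In case (a), $S=(\sum_ye_y\otimes e_y)\otimes\R^m$, and only scalars preserve it. In case (b), $S=\R^k\otimes\R^m$, and all matrices preserve it. In case (d), $S=\bigoplus_ye_y\otimes e_y\otimes\R^m$, and exactly the diagonal matrices preserve it.

In case (c), $S$ is spanned by vectors $u_t\otimes e_t$, $t\in[m]$. A matrix preserves it if and only if every $u_t$ is an eigenvector. The $u_t$ span $\R^k$. So the dimension is at most $k$, with equality only if the $u_t$ lie on exactly $k$ lines. We rule this out. The $u_t$ are the entrywise products $uu'$ with $u\in\mathcal U$ and $u'\in\mathcal U'$, for two sets $\mathcal U,\mathcal U'$ of positive vectors that each span $\R^k$. Take non-proportional $u',u''\in\mathcal U'$. If there were only $k$ lines, both $\mathcal Uu'$ and $\mathcal Uu''$ would meet all of them. Multiplication by $u''/u'$ would then permute these lines, so one of its powers would fix the line of a positive vector. This is impossible, as $u''/u'$ is positive and not constant.

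Thus the dimension is less than $k$ in cases (a) and (c), greater in case (b), and equal to $k$ in case (d).
\end{proof}

Call a hidden vertex \emph{pending} if it is adjacent to a visible leaf. The leaf test need not discover every pending vertex. It does discover all those that we need in order to make progress.

\begin{lemma}\label{lem:lcomplete}
Let $\M$ be admissible, and obtain $\M^*$ by advancing one leaf of each pending vertex. Suppose the leaf $i$ was advanced to $h$, and $h$ is an attachment of a small bridge of $\M^*$. Then $(i,T)$ passes the leaf test in $\M$ for some $T$ with $|T|\le s$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:product} to this bridge of $\M^*$, with $T_h=\{h\}$ and $T_v=V_v$ for the other attachments. Let $T$ be the union. The vertex $h$ had degree at least three, so it still has a neighbor after $i$ and the bridge are gone. Its span in that model is all of $\R^k$, by Lemmas~\ref{lem:local} and~\ref{lem:rank}. Hence
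$$S_T(\M^*)=\bigoplus_{b\in[k]}e_b\otimes\phi(b,\cdot)S,$$
where $S$ is rigid at $J\setminus\{h\}$. The functions $\phi(b,\cdot)$ are linearly independent, since the matrices $\phi_z$ are invertible. By Fact~\ref{fact:rigid} the spaces $\phi(b,\cdot)S$ are independent and nonzero. So the matrices in coordinate $h$ that preserve $S_T(\M^*)$ are exactly the diagonal ones.

The space $S_T(\M)$ differs from $S_T(\M^*)$ by channels in single coordinates. Therefore $\Stab(i,T)=M_i\,\Diag\,M_i^{-1}$. This is not $\Diag$, because $M_i$ is positive.
\end{proof}

\section{Learning Boltzmann Machines}\label{sec:learn}

\begin{theorem}\label{thm:main}
For all $k\ge2$, $d\ge3$ and $L\ge1$ there are a constant $C$ and an algorithm with the following guarantee. Let $\M$ be an admissible model with $n$ visible vertices. Given $\Lambda$, parameters $\epsilon,\rho\in(0,1/2)$, and
$$N=\Lambda^C\log(n/\rho)/\epsilon^2$$
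independent samples of the visible variables, the algorithm runs in time $O(Nn^C)$ and outputs a model. With probability at least $1-\rho$, after renaming the hidden vertices and permuting the states of each, the output has the same graph as $\M$, and all entries of its $\log K_{uv}$ and $\log\pi_v$ are correct to within $\epsilon$.
\end{theorem}

\begin{algorithm}[ht]
\caption{\textsc{Peel}}\label{alg:peel}
\begin{algorithmic}[1]
\State Estimate $S_T$ for all $|T|\le s_*$, as in Corollary~\ref{cor:estimate}.
\State \textsc{Delete}: find all small bridges, record them, and update the spans.
\For{$t=1,\ldots,L+1$}
\State \textsc{Advance}: advance leaves that pass the leaf test, record them, and update the spans.
\State \textsc{Delete}.
\EndFor
\State Read $\pi_i$ from the line $S_{\{i\}}$ for each remaining vertex $i$.
\State \Return all recorded vertices, edges and weights.
\end{algorithmic}
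\end{algorithm}

\begin{proof}
We use Algorithm~\ref{alg:peel}. We first describe its two procedures and prove it correct with exact spans, and then bound the errors. The current model is always admissible by Fact~\ref{fact:closed}. A test on a set $T$ looks only at $S_T$. By Lemma~\ref{lem:local} we may therefore analyze it in the forest $F$, and properties 2 and 3 of that lemma carry the conclusion back to the model.

\medskip\noindent\emph{The procedure \textsc{Advance}.} It is called only when no two visible vertices are adjacent. Run the leaf test on all $(i,T)$ with $|T|\le s$. If a pair passes, then by Lemma~\ref{lem:lsound} the vertex $i$ is a leaf, and the common eigenvectors of $\Stab(i,T)$ are the columns of $M_i$ up to order and scale. Any order is a naming of the states of the neighbor $h$. Scale each column to sum to one. The logarithms of the entries are then $\log\pi_i(a)+\log K_{ih}(a,b)+c_b$ for some numbers $c_b$, so centering gives $\pi_i$ and $K_{ih}$.

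Two such leaves $i,i'$ have the same neighbor if and only if $\dim S_{\{i,i'\}}\le k$. Indeed, a common neighbor is a separator of size one. If the neighbors differ, their degrees are at least three, so $F$ has disjoint paths from $i$ and $i'$ to other visible vertices, and the dimension is $k^2$. We advance one passing leaf for each neighbor. To update a span $S_T$, apply $M_i^{-1}$ for each advanced $i\in T$.

\medskip\noindent\emph{The procedure \textsc{Delete}.} Run the bridge test on all tuples with $|J|\le\ell$ and $|A\cup B\cup J|\le s$. By the girth bound, a pair $i,j$ lies in at most one small bridge. By Lemmas~\ref{lem:bsound} and~\ref{lem:bcomplete}, it lies in one if and only if some test for $i,j$ passes, and then the smallest passing $J$ is the set of attachments.

Lemma~\ref{lem:bweight} now gives every ratio
$$\frac{\phi_z(a,b)\,\phi_z(1,1)}{\phi_z(a,1)\,\phi_z(1,b)}.$$
Order $J$ and fix $x\in[k]^J$. Let $\hat\phi(x)$ be the product of these ratios over pairs $i<j$, with $a=x_i$, $b=x_j$, and $z$ equal to $x$ on the coordinates before $i$ and to $1$ elsewhere. Telescoping over $i$ and then over $j$ gives
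$$\hat\phi(x)=\phi(x)\,\phi(1,\ldots,1)^{|J|-1}\Big/\prod_{j\in J}\phi(1,\ldots,x_j,\ldots,1).$$
If $|J|=2$, the bridge is an edge, and centering $\log\hat\phi$ gives its matrix.

If $|J|>2$, then $\hat\phi$ is proportional to the weight function of the bridge as a model by itself, with new weights on its attachments. This tree is admissible, with $\Lambda^{O(1)}$ in place of $\Lambda$, because its graph arises by deleting all other bridges and isolated vertices. We know all its spans. On this tree, alternate \textsc{Delete} restricted to $|J|=2$ with \textsc{Advance}. If a hidden vertex remains after a deletion step, the second vertex of a longest path is hidden and has two leaves. By Lemma~\ref{lem:lcomplete} it becomes visible in the next step. So after at most $\ell$ alternations only isolated vertices remain, and their spans give their weights. We have then recovered the bridge and its weights. We discard the weights found for its attachments, and compute $\phi$.

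To update $S_T$, let $T^+$ consist of $T$ and the attachments of the deleted bridges that meet $T$. Divide $S_{T^+}$ by the weights of those bridges, and take the span of the vectors obtained by fixing $x_{T^+\setminus T}$. The other deleted bridges only rescale columns of the $T$-flattening. Since $|T^+|\le d\ell|T|$ and there are $L+2$ calls, spans of sets of size $s$ are available throughout.

\medskip\noindent\emph{Progress.} Let $\M_0$ be the model after line 2 and $\M_t$ the model after iteration $t$. Let $\M_t'$ be the result of \textsc{Advance} on $\M_t$. Obtain $\M_t^*$ from $\M_t'$ by also advancing one leaf of each pending vertex of $\M_t$ that was missed. By Lemma~\ref{lem:lcomplete}, no missed vertex is an attachment of a small bridge of $\M_t^*$. So every small bridge of $\M_t^*$ is a small bridge of $\M_t'$, and is deleted in forming $\M_{t+1}$.

We claim that no vertex that is blue after $t$ rounds of Definition~\ref{def:peel} is a hidden vertex of $\M_t^*$. This is clear for $t=0$. A missed vertex stays pending unless it is deleted, so the hidden sets of the models $\M_t^*$ decrease. It remains to consider a vertex $v$ that turns blue in round $t+1$ and is hidden in $\M_t^*$.
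\begin{itemize}
\item If $v$ was enclosed, its hidden component in $\M_t^*$ has at most $L$ vertices and is deleted.
\item Suppose $v$ was forced by $u$. Then $u$ is visible in $\M_t^*$, and its edges other than $uv$ go to visible vertices and are deleted. The vertex $u$ was not missed: if it was hidden in $\M_t$, it has degree at least two in $\M_t^*$ and so is an attachment of one of these edges. Hence in $\M_{t+1}$ either $v$ has been deleted, or $u$ is a visible leaf and $v$ is pending.
\end{itemize}
This proves the claim. So $\M_L^*$ has no hidden vertices and all its edges are small bridges. A missed vertex would be an endpoint of such an edge, so none was missed. Thus $\M_{L+1}$ consists of isolated visible vertices. Every edge and vertex weight of $\M$ is recorded exactly once, either when it is removed or at the end.

\medskip\noindent\emph{Errors.} Suppose the stored spans and the recorded weights have error $\xi$, where $\xi$ is below a sufficiently small $\Lambda^{-O(1)}$. We show that one call to either procedure decides every test correctly and leaves error $\Lambda^{O(1)}\xi$. Each output is computed from $O(1)$ stored objects in $O(1)$ steps of the following three kinds.

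The first kind consists of arithmetic, logarithms and matrix inverses. All denominators, arguments of logarithms, and least singular values that occur are at least $\Lambda^{-O(1)}$.

The second kind computes the rank, column space or kernel of a matrix formed from a span. The exact matrix is a continuous semialgebraic function of the weights of the forest $F$ from Lemma~\ref{lem:local}, and there are $O(1)$ possibilities for the underlying graph and its marked vertices. For each of them the rank does not depend on the weights. For spans of subsets, with or without pinning, this is Lemma~\ref{lem:rank}. For the update in \textsc{Delete}, the relevant bridges lie in $F$ by property 3, and we apply Lemma~\ref{lem:rank} to $F$ with these bridges deleted. For the linear systems that we solve, it is Lemma~\ref{lem:bweight} or~\ref{lem:lsound}. So by Fact~\ref{fact:poly} the nonzero singular values are at least $\Lambda^{-O(1)}$, and thresholding works. To decide whether $\dim\Stab(i,T)=k$ we need only the $k$th and $(k+1)$st smallest singular values of its system. By Lemma~\ref{lem:lsound} each vanishes for all weights or for none, so the same argument applies.

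The third kind finds the common eigenvectors of a space $M\,\Diag\,M^{-1}$, where $M$ is $I$ or a channel. Project a $\Lambda^{-O(1)}$-net of the unit ball onto the estimated space, and choose the matrix whose eigenvalues are best separated. The separation is $\Lambda^{-O(1)}$, because the true space contains $M\diag(1,\ldots,k)M^{-1}$ and $M$ has condition number $\Lambda^{O(1)}$. The eigenvectors of the chosen matrix therefore have error $\Lambda^{O(1)}\xi$ \cite{SS}. The normalized columns of a channel have entries at least $\Lambda^{-O(1)}$, so this also decides whether $M=I$.

There are $O(1)$ calls, so it suffices to use Corollary~\ref{cor:estimate} with $\xi=\epsilon\Lambda^{-O(1)}$. Each call runs $n^{O(1)}$ tests, each in time $\Lambda^{O(1)}$. The theorem follows.
\end{proof}

\begin{corollary}
Given $\Lambda^{O(1)}n^2\log(n/\rho)/\epsilon^2$ samples, with probability at least $1-\rho$ the algorithm outputs a model $\hat\M$ such that $\Pr_{\hat\M}[x]=(1\pm\epsilon)\Pr_\M[x]$ for every $x\in[k]^O$.
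\end{corollary}
\begin{proof}
In an $L$-peelable graph every vertex is within distance $L^2$ of $O$, so there are $O(n)$ vertices and edges. Apply Theorem~\ref{thm:main} with accuracy $c\epsilon/n$ for a small constant $c$. The weight of every configuration of all the variables is then correct up to a factor $e^{\pm\epsilon/4}$. The same holds for $P(x)$ and for the normalizing constant.
\end{proof}

\appendix

\section{Necessity of Peelability for Learning from Spans}

The proof of Theorem~\ref{thm:main} shows that the spans of sets of bounded size determine an admissible model. Here is a converse, for graphs in which every vertex is near a visible one.

\begin{theorem}
Let $G$ have maximum degree at most $d$, and let every vertex be within distance $p$ of $O$. Let $t\ge1$ and $m=2td^{p+1}$. Suppose $G$ has girth greater than $m$ and is not $m$-peelable. Then there is a hidden vertex $v$ such that, for almost all weights, a small change of $\pi_v$ changes no span $S_T$ with $|T|\le t$.
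\end{theorem}
\begin{proof}
Let $v$ be white after $m$ rounds of Definition~\ref{def:peel} with $L=m$. Fix $T$ and a labeling of $G$ for $T$ with the fewest zeros. Let $W$ and $Z$ be the sets labeled $+$ and $0$. Then $|Z|\le t$. A path from a vertex of $W$ to its nearest visible vertex meets $T\cup Z$. So $|W\cup Z|\le m$, and $W\cup Z$ induces a forest.

We first show that $v\notin W\cup Z$. Color only $T$ blue. For as long as possible, let vertices of $W$ force, and enclose white components contained in $W$. This stops within $m$ steps, and by monotonicity it does not color $v$. Suppose that $W\cup Z$ still has $c\ge1$ white components. Each of them meets $Z$. Let $Y$ be the set of blue vertices of $W$ with a white neighbor. Each has at least two. Contracting the white components gives a forest on $|Y|+c$ vertices with at least $2|Y|$ edges, so $|Y|<c$. Relabel the white vertices of $W\cup Z$ by $-$ and the vertices of $Y$ by $0$. This is a labeling for $T$ with fewer zeros, a contradiction. So all of $W\cup Z$ is blue, and $v$ lies outside it.

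Summing over $x_Z$ writes the $T$-flattening as $\Phi\Psi$, where $\Phi$ has $k^{|Z|}$ columns and does not involve $\pi_v$. By Menger's theorem there are $|Z|$ vertex-disjoint paths from $T$ to $O\setminus T$. Putting identity matrices on these paths and all-ones matrices on the other edges gives a flattening of rank $k^{|Z|}$. So some minor of that order is a nonzero polynomial in the weights. Wherever it does not vanish, $S_T$ is the column space of $\Phi$, which does not depend on $\pi_v$. There are finitely many sets $T$, and the theorem follows.
\end{proof}

\end{document}
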